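\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}

\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\Cbar}{\overline{\mathcal C}}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
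\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\hull}{hull}

\title{Optimal list replicability of extremal concept classes\\ on arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blondal, Hatami, Hatami, Lalov and Tretiak proved that an extremal class of VC dimension $d$ over a finite domain has list replicability number $d+1$, unless it is the full cube. Their proof gives no bound on the sample size.

We show that the same formula holds over every domain whenever the Littlestone dimension $\ell$ is finite, a condition that is necessary. The optimal list size is attained by a deterministic learner that uses $2^{O_d(\ell^2)}\log(1/\delta)/\epsilon$ examples, however large the domain is. For each fixed $d$, some extremal classes require $2^{\Omega_d(\ell)}\log(1/\delta)/\epsilon$ examples at this list size. The learner works for all complexes of oriented matroids, where the exceptional classes are those closed under negation.
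\end{abstract}

\tableofcontents

\section{Introduction}

A learning rule is \emph{list replicable} if, for each data distribution, its output is very likely to fall in a short list of accurate hypotheses. The notion was introduced in~\cite{CMY23,DPVV23}, and subsequent work has studied the least possible list size $\LR(\cC)$ through covers of the space of realizable distributions~\cite{CCMY24,BHH25a,BHH25b,BHH26,Zha26}. By this method, Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHH25b} showed that an extremal class $\cE$ over a \emph{finite} domain $\cX$ has
\begin{equation}\label{eq:source}
\LR(\cE)=\begin{cases}\VC(\cE)&\text{if }\cE=\{\pm1\}^\cX,\\ \VC(\cE)+1&\text{otherwise.}\end{cases}
\end{equation}

Their learner needs enough examples to resolve a cover whose Lebesgue number is obtained by compactness. The proof therefore gives no sample bound, and it does not reach infinite domains. The two issues are linked. Thresholds on any finite subset of $\mathbb N$ can be learned with lists of size two, yet thresholds on $\mathbb N$ have $\LR=\infty$, because the sample size grows with the subset.

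We prove a sample bound that does not involve the domain, and deduce that the Littlestone dimension $\ell$ is the only obstruction to \eqref{eq:source}. Our main theorem (Theorem~\ref{thm:main}) applies to \emph{COM classes}, which include the extremal classes and the classes of half-spaces. Over any domain, such a class satisfies
\[
\LR(\cC)=\begin{cases}\infty&\text{if }\ell=\infty,\\ \VC(\cC)&\text{if }\ell<\infty\text{ and }\cC=-\cC,\\ \VC(\cC)+1&\text{otherwise.}\end{cases}
\]

For comparison, the best general bounds we know on countable domains are $\LR(\cC)\le(\ell+2)^\ell$ and $\LR(\cC)\le 2^{O(\ell v^*)}$, where $v^*$ is the dual VC dimension. They are due to Blondal, P.~Hatami, Lalov and Tretiak; see~\cite[Section~1.4]{Zha26}. On finite domains, Zhang~\cite{Zha26} proved $\LR(\cC)=O(\log|\cC|\log|\cX|)$ and gave a cohomological criterion for upper bounds on $\LR$. The value of $\LR$ for finite COM classes may also be accessible through that criterion, but the resulting learners again depend on a radius obtained by compactness. Our main contribution is the uniform sample bound and the extension to infinite domains that it gives.

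\subsection{Preliminaries and definitions}

\subsubsection{List replicability and Littlestone dimension}

Throughout, $\cC\subseteq\{\pm1\}^\cX$ has at least two concepts, and $\cX$ is an arbitrary set with a $\sigma$-algebra that makes the concepts measurable. For a distribution $\mu$ on $\cX\times\{\pm1\}$, put $\loss_\mu(h)=\mu\{(x,b):h(x)\ne b\}$. A concept $c$ \emph{realizes} $\mu$ if $\loss_\mu(c)=0$, and $\mu$ is \emph{realizable} if some $c\in\cC$ realizes it.

\begin{definition}[\cite{CMY23,DPVV23}]
A possibly randomized learning rule is \emph{$(L,\epsilon,\delta)$-list replicable with $m$ examples} if every realizable $\mu$ has a list of at most $L$ hypotheses, each of loss at most $\epsilon$, that contains the output on a sample from $\mu^m$ with probability at least $1-\delta$. We write $\LR(\cC)$ for the least $L$ such that for all $\epsilon,\delta>0$ there are such a rule and such an $m$. If there is no such $L$, then $\LR(\cC)=\infty$.
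\end{definition}

A set $S$ is \emph{shattered} if $\cC|_S=\{\pm1\}^S$, and $\VC(\cC)$ is the supremum of the sizes of finite shattered sets. The \emph{Littlestone dimension} is the supremum of the depths of complete binary decision trees over $\cX$ in which every branch is consistent with a concept. The \emph{closure} $\Cbar$ consists of the functions that agree with some concept on each finite set. It has the same VC and Littlestone dimensions as $\cC$, and it equals $\cC$ when $\cX$ is finite.

Call two points $x,y$ \emph{twins} if $c(x)c(y)$ is the same for all $c\in\cC$. The \emph{diameter} of $\cC$ is the supremum, over pairs of concepts, of the number of twin classes on which they differ. In particular, it is at most $|\cX|$.

\subsubsection{Extremal classes and complexes of oriented matroids}

A class over a finite domain is \emph{extremal} if each shattered set $S$ is also shattered by a family of concepts that coincide outside $S$. Restrictions of extremal classes are extremal~\cite{BCDK06}. Accordingly, we call a class over an arbitrary domain extremal if all its finite restrictions are.

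For sign vectors $u,v\in\{-1,0,1\}^\cX$, the \emph{composition} $u\circ v$ equals $u$ where $u$ is nonzero and equals $v$ elsewhere. Let $\Sep(u,v)=\{x:u(x)v(x)=-1\}$.

\begin{definition}[Bandelt, Chepoi and Knauer~\cite{BCK18}]
A set $\cL$ of sign vectors, called \emph{covectors}, is a \emph{complex of oriented matroids} (COM) if the following hold for all $u,v\in\cL$.
\begin{itemize}
\item[\textup{(FS)}] $u\circ(-v)\in\cL$.
\item[\textup{(SE)}] For each $x\in\Sep(u,v)$, some $w\in\cL$ has $w(x)=0$ and agrees with $u\circ v$ outside $\Sep(u,v)$.
\end{itemize}
\end{definition}

The covectors with no zero entry are the \emph{topes}. We call $\cC$ a \emph{COM class} if each of its finite restrictions is the set of topes of a COM.

\begin{example}[Extremal classes]\label{ex:extremal}
If $\cE$ is extremal over a finite domain, the sign vectors all of whose completions lie in $\cE$ form a COM~\cite{BCK18}. Hence every extremal class is a COM class.
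\end{example}

\begin{example}[Short paths]\label{ex:paths}
Fix $k\ge2$ and an infinite tree. Take as concepts the empty set and the vertex sets of paths with at most $k$ vertices. The shattered sets are the empty set, the singletons, and the pairs at distance less than $k$. For such a pair, the interior of the path between them can be extended by either endpoint, both, or neither. Thus the class is extremal on every finite subtree, and hence extremal. Its VC dimension is $2$ and its Littlestone dimension is at most $k$.
\end{example}

\begin{example}[Half-spaces]\label{ex:half}
Assign a nonzero vector $p_x\in\R^r$ to each point of a finite domain, and let $U\subseteq\R^r$ be open, convex and nonempty. The sign vectors $x\mapsto\sign\langle v,p_x\rangle$ with $v\in U$ form a COM~\cite{BCK18}. For $U=\R^r$, its topes are the homogeneous half-spaces.
\end{example}

Homogeneous half-spaces are listed as extremal in~\cite{BHH25b}, but they need not be. Three pairwise independent vectors in the plane give six concepts. These shatter every pair of points, although no four of them agree on the third point. So the larger family is needed to cover this example.

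\subsection{Main contributions}

\begin{atheorem}[Main theorem]\label{thm:main}
Let $\cC$ be a COM class over an arbitrary domain, with VC dimension $d$, Littlestone dimension $\ell$ and diameter $D$. If $\ell=\infty$, then $\LR(\cC)=\infty$. Otherwise $D<2^{\ell+1}$ and
\[
\LR(\cC)=\begin{cases}d&\text{if }\cC=-\cC,\\ d+1&\text{otherwise.}\end{cases}
\]
In this case, for all $\epsilon,\delta\in(0,1/2]$, there is a deterministic rule with outputs in $\Cbar$ that is $(\LR(\cC),\epsilon,\delta)$-list replicable with
\begin{equation}\label{eq:samples}
m\le 2^{O\left(d^4\log^2(2d)\,\log^2(2D)\right)}\cdot\frac{\log(1/\delta)}{\epsilon}
\end{equation}
examples. The implied constant is absolute.
\end{atheorem}

The assertion for $\ell=\infty$ is known for all classes: list replicability implies global stability~\cite{CMY23}, which implies private learnability, which forces $\ell<\infty$~\cite{ABLMM22}. As an illustration of the remaining assertions, the class in Example~\ref{ex:paths} has $\LR=3$ for every $k$ and every infinite tree.

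\begin{proof}[Proof overview of Theorem~\ref{thm:main}]
We map each realizable distribution to a probability vector supported on a chain of accurate covectors. Such a chain has at most $d+1$ elements, and the Lipschitz constant of the map controls the sample size.

The map is a composition of barycentric subdivisions. One subdivision, together with (SE), removes all sign conflicts at a chosen point of the domain and creates no new ones. Doing this at every point would be too expensive. When only $O(d)$ covectors are present, however, doing it on a net of size $O_d(1)$ halves the number of conflicts. So $O_d(\log D)$ subdivisions merge two chains into one. We begin with $D^{O(d)}$ weighted concepts and merge them along a binary tree.
\end{proof}

The \emph{sign-rank} of a class over a finite domain is the least $r$ for which it is contained in a class of homogeneous half-spaces in $\R^r$. The latter class is closed under negation and has VC dimension at most $r$. Theorem~\ref{thm:main} therefore has the following consequence.

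\begin{corollary}
Let $|\cX|=n\ge2$. An extremal class of VC dimension $d$ has a proper learner with optimal list size that uses $n^{O_d(\log n)}\log(1/\delta)/\epsilon$ examples. A class of sign-rank $r$ has a learner with list size at most $r$ that uses $n^{O_r(\log n)}\log(1/\delta)/\epsilon$ examples.
\end{corollary}

The list size $r$ was first obtained in~\cite{BHH25a}, with a sample size that depends on the margin of the embedding.

Our second theorem shows that the dependence on $\epsilon$ and $\delta$ in \eqref{eq:samples} is optimal, and that a power of $D$ is unavoidable. Let $\cG_{d,n}$ be the class on $\{o\}\cup([d]\times[n])$ with one concept $c_a$ for each $a\in\{0,\dots,n\}^d$. Here $c_a(o)=+1$, and $c_a(j,i)=+1$ exactly when $i\le a_j$. This product of threshold classes is extremal. It has VC dimension $d$, diameter $dn$, and Littlestone dimension at most $d\log(n+1)$.

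\begin{atheorem}\label{thm:lower}
Let $n\ge8$, $0<\epsilon\le\frac1{12d}$ and $0<\delta\le\frac1{8d}$. Every $(d+1,\epsilon,\delta)$-list replicable rule for $\cG_{d,n}$, even a randomized and improper one, uses
\[
m\ge\frac{n^2}{512\,d\,\epsilon}\ln\frac1{4\delta}
\]
examples.
\end{atheorem}

\subsection{Concluding remarks}

For fixed $d$, the two theorems place the worst-case coefficient of $\log(1/\delta)/\epsilon$ between $\Omega_d(D^2)$ and $D^{O_d(\log D)}$. In terms of $\ell$, it lies between $2^{\Omega_d(\ell)}$ and $2^{O_d(\ell^2)}$. We do not close this gap. A single merge costs only $D^{O_d(1)}$, and the extra logarithm is the depth of the binary tree.

\begin{question}
Do $D^{O_d(1)}\log(1/\delta)/\epsilon$ examples suffice in Theorem~\ref{thm:main}?
\end{question}

Our proof needs the whole COM class to have finite Littlestone dimension, even if only a subclass is to be learned.

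\begin{question}
Suppose that $\cC$ has finite Littlestone dimension and is contained in a COM class of VC dimension $d$. Is $\LR(\cC)$ bounded by a function of $d$?
\end{question}

\subsection{Paper organization}

Section~\ref{sec:background} proves the facts about covectors that we need. Section~\ref{sec:toolkit} constructs the map that merges two chains. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Background}\label{sec:background}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and use $\log$ for the binary logarithm. The norm is $\ell_1$ unless another is indicated, and $e_v$ is the unit vector at $v$. In Sections~\ref{sec:background}--\ref{sec:main}, $\cC$ is a COM class with $\ell<\infty$.

The lemmas of this section are close to standard facts about finite COMs~\cite{BCK18,CKP22}. We prove them in the form required for infinite domains.

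\subsection{The covectors of a class}

Every COM is closed under composition, since $u\circ v=u\circ(-(u\circ(-v)))$.

\begin{lemma}
There is a COM $\cL\subseteq\{-1,0,1\}^\cX$ whose set of topes is $\Cbar$.
\end{lemma}
\begin{proof}
For finite $Y\subseteq\cX$, the COMs on $Y$ with tope set $\cC|_Y$ form a finite nonempty set. Restricting one of them to $Y'\subseteq Y$ preserves both axioms and gives the tope set $\cC|_{Y'}$. Indeed, if $u$ has no zero on $Y'$, then composing $u$ with a tope does not change it on $Y'$. By compactness, we can choose one such COM $\cL_Y$ for every $Y$, compatibly with restriction.

Let $\cL=\{u:u|_Y\in\cL_Y\text{ for all finite }Y\}$. It satisfies (FS), and its topes form $\Cbar$. For (SE), fix $u,v\in\cL$ and $x\in\Sep(u,v)$. For each finite $Y\ni x$, the vectors $w\in\{-1,0,1\}^\cX$ such that $w|_Y$ witnesses (SE) in $\cL_Y$ form a nonempty closed set. These sets decrease as $Y$ grows, so they have a common element.
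\end{proof}

Fix such an $\cL$. Write $u\preceq v$ if $v$ agrees with $u$ wherever $u$ is nonzero. A \emph{chain} of covectors is a set that is totally ordered by $\preceq$. A \emph{staircase of length $r$} consists of covectors $u_0,\dots,u_r$ and points $x_1,\dots,x_r$ with $u_i(x_i)\ne0$ and $u_j(x_i)=0$ for all $j<i$.

\begin{lemma}\label{lem:stair}
Every staircase has length at most $d$. Every chain has at most $d+1$ elements.
\end{lemma}
\begin{proof}
For any $c\in\cC$, the topes $u_0\circ(\pm u_1)\circ\dots\circ(\pm u_r)\circ c$ shatter $\{x_1,\dots,x_r\}$. A chain $u_0\prec\dots\prec u_r$ becomes a staircase on choosing $x_i$ with $u_{i-1}(x_i)=0\ne u_i(x_i)$.
\end{proof}

\begin{lemma}\label{lem:count}
The covectors have at most $(2s+1)^d$ distinct restrictions to any set of $s$ points.
\end{lemma}
\begin{proof}
We prove the bound by induction on $s$, for all $d\ge0$ and every set $\cM$ of sign vectors on $s$ points that satisfies (SE) and has no staircase of length $d+1$. The case $s=0$ is trivial.

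Fix a point $x$. Delete the coordinate $x$ from all members of $\cM$ to get $\cM'$, and from the members that vanish at $x$ to get $\cM_0$. Both sets satisfy (SE). An element of $\cM'$ has at most three extensions in $\cM$, and by (SE) it has only one unless it lies in $\cM_0$.

If all or none of the members of $\cM$ vanish at $x$, then $|\cM|=|\cM'|$ and we are done. Otherwise $d\ge1$. Moreover, $\cM_0$ has no staircase of length $d$, because we could extend it by $x$ and a vector that is nonzero at $x$. Hence
\[
|\cM|\le|\cM'|+2|\cM_0|\le(2s-1)^d+2(2s-1)^{d-1}\le(2s+1)^d.\qedhere
\]
\end{proof}

A labeling of a finite set is a \emph{circuit} if no concept extends it but each of its proper restrictions extends to a concept.

\begin{lemma}\label{lem:circuit}
A circuit has at most $d+1$ points.
\end{lemma}
\begin{proof}
Let $h$ be a circuit on $Y=\{y_1,\dots,y_s\}$. For $y\in Y$, choose $c_y\in\cC$ that agrees with $h$ on $Y\setminus\{y\}$. We claim that for all $S\subseteq Y$ and $y\in Y\setminus S$, some covector $w_{S,y}$ vanishes on $S$ and agrees with $h$ on $Y\setminus(S\cup\{y\})$.

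Take $w_{\emptyset,y}=c_y$. For the induction step, let $y,z\in Y\setminus S$ be distinct. We cannot have $w_{S,z}(z)=h(z)$, since then the tope $w_{S,z}\circ c_z$ would extend $h$. If $w_{S,z}(z)=0$, take $w_{S\cup\{z\},y}=w_{S,z}$. Otherwise obtain $w_{S\cup\{z\},y}$ by applying (SE) to $w_{S,z}$ and $w_{S,y}$ at $z$. This proves the claim.

The covectors $u_i=w_{\{y_{i+1},\dots,y_{s-1}\},y_s}$ for $0\le i<s$ and the points $y_1,\dots,y_{s-1}$ form a staircase. Thus $s-1\le d$.
\end{proof}

\subsection{The diameter of a class}\label{sec:diam}

\begin{lemma}
We have $d\le D<2^{\ell+1}$.
\end{lemma}
\begin{proof}
A shattered set contains no twins, which gives $d\le D$. Now let $Y$ be a finite set without twins on which two concepts differ everywhere.

Consider $a,b\in\Cbar$ and suppose that $T=\Sep(a,b)\cap Y$ has at least two points. We claim that some tope agrees with $a$ and $b$ on $Y\setminus T$ and equals neither of them on $T$. Apply (SE) to $a,b$ at a point of $T$ to get $w$. If neither $w\circ a$ nor $w\circ b$ works, then they equal $a$ and $b$ on $T$, respectively, so $w$ vanishes on $T$. As $T$ contains no twins, some $c\in\cC$ has $c|_T\ne\pm a|_T$. Then $w\circ c$ works.

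Applying the claim repeatedly gives a sequence of $|Y|+1$ members of $\cC|_Y$ that flips the points of $Y$ one at a time. Binary search along it shows that $\ell\ge\lfloor\log(|Y|+1)\rfloor$.
\end{proof}

\paragraph{Normalization.} Keep one point from each twin class, and translate examples and hypotheses accordingly. Then multiply all labels by a fixed concept. These operations preserve $d$, $D$ and the property $\cC=-\cC$. A learner for the new class gives one for the old class with the same guarantees. We may therefore assume that
\begin{itemize}
\item the constant function $c_0\equiv-1$ belongs to $\cC$;
\item any two members of $\Cbar$ differ at no more than $D$ points.
\end{itemize}
In particular, every covector $u$ has at most $D$ positive entries, because $u\circ c_0\in\Cbar$.

\section{Subdivision toolkit}\label{sec:toolkit}

We build Lipschitz maps by composing barycentric subdivisions. It helps to view a subdivision as a round of communication in which the participants see nested sets of values. This viewpoint comes from wait-free computation~\cite{HS99}. The task solved below is a form of approximate agreement in a discrete convexity space, in the spirit of~\cite{NR19}.

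For a set $V$, let $M_k(V)$ be the set of nonnegative vectors indexed by $V$ with at most $k$ nonzero entries. A \emph{rule} is a function $g$ from the nonempty finite subsets of $V$ to a set $V'$. The \emph{round} with rule $g$ is the map
\[
R_g(p)=\int_0^\infty|\sigma_t|\,e_{g(\sigma_t)}\,dt,\qquad\text{where }\sigma_t=\{v:p(v)>t\}.
\]
The integrand is zero when $\sigma_t$ is empty.

\begin{lemma}\label{lem:round}
The map $R_g\colon M_k(V)\to M_k(V')$ preserves total mass and is $2k$-Lipschitz. The support of $R_g(p)$ is the image under $g$ of a nested family of nonempty subsets of $\supp p$.
\end{lemma}
\begin{proof}
There are at most $k$ nonempty level sets, they are nested, and $\int_0^\infty|\sigma_t|\,dt=\norm p$. The level sets of $p$ and $q$ at $t$ differ only if $t$ lies between $p(v)$ and $q(v)$ for some $v$. These $t$ have measure at most $\norm{p-q}$, and for each of them the integrands differ by at most $2k$.
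\end{proof}

For a nonempty finite set $\sigma\subseteq\cL$, define its \emph{hull} and its \emph{conflict set} by
\begin{align*}
\hull\sigma&=\Big\{w\in\cL:\min_{u\in\sigma}u(x)\le w(x)\le\max_{u\in\sigma}u(x)\text{ for all }x\Big\},\\
\Con\sigma&=\{x:u(x)v(x)=-1\text{ for some }u,v\in\sigma\}.
\end{align*}
If $\rho\subseteq\hull\sigma$, then $\hull\rho\subseteq\hull\sigma$ and $\Con\rho\subseteq\Con\sigma$. By our normalization, $|\Con\sigma|\le D|\sigma|$.

For each $x\in\cX$, fix an \emph{elimination rule} $g_x$ as follows. If $x\notin\Con\sigma$, then $g_x(\sigma)$ is any member of $\sigma$. Otherwise $g_x(\sigma)$ is obtained by applying (SE) at $x$ to two members of $\sigma$ with opposite signs at $x$.

\begin{lemma}\label{lem:elim}
We have $g_x(\sigma)\in\hull\sigma$. If $\sigma\subseteq\sigma'$, then $g_x(\sigma)$ and $g_x(\sigma')$ do not have opposite signs at $x$.
\end{lemma}
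\begin{proof}
The vector that (SE) produces from $u$ and $v$ agrees with one of them at each point outside $\Sep(u,v)$. On $\Sep(u,v)$ the hull imposes no condition. This proves the first statement.

If $g_x(\sigma')$ is nonzero at $x$, then $x\notin\Con\sigma'$. Both vectors lie in $\hull\sigma'$, so they cannot have opposite signs at $x$.
\end{proof}

From now on, $k=2(d+1)$.

\begin{lemma}\label{lem:net}
There is an integer $r=O(d^2\log(2d))$ with the following property. Every finite $A\subseteq\cX$ has a subset $S(A)$ of size at most $r$ such that, whenever $\rho\subseteq\cL$ has at most $k$ elements and $\Con\rho\subseteq A\setminus S(A)$, we have $|\Con\rho|\le|A|/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, the sets $\Con\rho$ with $|\rho|\le k$ have at most $(2s+1)^{dk}$ traces on any $s$ points. Their VC dimension is therefore $v=O(d^2\log(2d))$. By the $\epsilon$-net theorem~\cite{HW87}, for a family of VC dimension at most $v$, every finite $A$ has a subset of size $O(v)$ that meets each member containing more than half of $A$.
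\end{proof}

Fix such a set $S(A)$, together with an ordering of it, for every finite $A$. We would like to eliminate the points of $S(\Con(\supp p))$, but this net does not vary continuously with $p$. The next proof gets around this by trying the nets of several subsets of $\supp p$ in turn.

\begin{lemma}[Halving]\label{lem:halve}
There is a mass-preserving, $(2k)^{kr+2}$-Lipschitz map $H\colon M_k(\cL)\to M_k(\cL)$ such that every $p\ne0$ satisfies
\[
\supp H(p)\subseteq\hull(\supp p)\qquad\text{and}\qquad|\Con(\supp H(p))|\le\tfrac12|\Con(\supp p)|.
\]
\end{lemma}
\begin{proof}
We describe $kr+2$ rounds. Their rules are fixed independently of $p$, and are arbitrary on sets that cannot occur.

The first rule is $\sigma\mapsto\sigma$. After this round, the support is a nested family $\cS$ of nonempty subsets of $\supp p$.

The second rule sends a nested family $\cV$ to the pair $(u,\cV)$, where $u$ is an element of the smallest member of $\cV$. The families $\cV\subseteq\cS$ to which it is applied are nonempty and nested, so they have a common member $\sigma^*$. Thus every pair $(u,\cV)$ in the support now satisfies $u\in\sigma^*$ and
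\begin{equation}\label{eq:common}
\sigma^*\in\cV\subseteq\cS.
\end{equation}

The remaining rounds are indexed by $(i,j)\in[k]\times[r]$. Given a set of pairs, let $\rho$ be the set of their first components and $\cV$ the union of their second components. Suppose that $\cV$ has a member $\sigma$ of size $i$, which is unique because $\cV$ is nested, and that $S(\Con\sigma)$ has a $j$th point $x$. Then the rule returns $(g_x(\rho),\cV)$. In all other cases it returns $(u,\cV)$ for some $u\in\rho$.

Each of these rounds preserves \eqref{eq:common}, and its first components lie in the hull of those of the preceding round. Hence a point that has left the conflict set of the first components never returns to it. Let $x$ be the $j$th point of $S(\Con\sigma^*)$. By \eqref{eq:common}, every application of the rule in round $(|\sigma^*|,j)$ uses $g_x$. The sets $\rho$ in these applications are nested, so by Lemma~\ref{lem:elim} there is no conflict at $x$ after this round.

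Finally, define $H(p)$ by summing out the second components, which is a $1$-Lipschitz operation. Its support has at most $k$ elements, lies in $\hull\sigma^*$, and has no conflict in $S(\Con\sigma^*)$. By Lemma~\ref{lem:net}, it has at most $|\Con\sigma^*|/2$ conflicts. Since $\sigma^*\subseteq\supp p$, the lemma follows from Lemma~\ref{lem:round}.
\end{proof}

\begin{proposition}[Merging]\label{prop:merge}
There is a mass-preserving, $\Lambda$-Lipschitz map $F\colon M_{2(d+1)}(\cL)\to M_{d+1}(\cL)$ with
\[
\log\Lambda=O\big(d^3\log^2(2d)\log(2D)\big),
\]
such that for every $p\ne0$ the support of $F(p)$ is a chain contained in $\hull(\supp p)$.
\end{proposition}
\begin{proof}
Initially there are at most $kD$ conflicts. After $\lfloor\log(kD)\rfloor+1$ applications of $H$ there are none. Run one more round, whose rule composes the members of $\sigma$ in some order. The composition lies in $\hull\sigma$. On sets without conflicts it does not depend on the order, and it increases in $\preceq$ as $\sigma$ grows. The final support is therefore a chain, and it has at most $d+1$ elements by Lemma~\ref{lem:stair}.

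We may take $\Lambda=(2k)^{(kr+2)(\lfloor\log(kD)\rfloor+1)+1}$. The estimate follows from Lemma~\ref{lem:net} and $k\le4D$.
\end{proof}

\section{Theorem~\ref{thm:main}: Optimal lists on arbitrary domains}\label{sec:main}

\subsection{Discussion and overview of the proof}

Both bounds depend on whether the zero vector is a covector. If it is not, a largest shattered set can be shattered while one further label stays fixed, and this forces $d+1$ hypotheses. If it is, the normalized domain is finite, so some example always has large mass. The learner then never needs the zero covector, and its chains are shorter by one.

For the upper bound, one more difficulty remains. The number of examples that an accurate learner has to respect grows with $1/\epsilon$. We use circuits to show that only $D^{O(d)}$ of them need to be examined. This keeps the depth of the merging tree independent of $\epsilon$.

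\subsection{Lower bound on the list size}

\begin{lemma}\label{lem:listlower}
If $\cC=-\cC$, then $0\in\cL$ and $\LR(\cC)\ge d$. Otherwise $\LR(\cC)\ge d+1$.
\end{lemma}
\begin{proof}
Let $S$ be a shattered set of size $d$. For every $T\subseteq S$, each labeling of $S\setminus T$ extends to a covector that vanishes on $T$. This holds for $T=\emptyset$. To add a point $x$ to $T$, apply (SE) to two such covectors whose labelings differ only at $x$. In particular, some covector $w$ vanishes on $S$.

Suppose $w(y)\ne0$ for some $y$. The topes $w\circ c$ show that $\cC|_{S\cup\{y\}}$ contains $\{\pm1\}^S\times\{w(y)\}$. This class is extremal and is not a full cube, so \eqref{eq:source} gives $\LR(\cC)\ge d+1$. Also $\cC\ne-\cC$, since otherwise $S\cup\{y\}$ would be shattered.

Suppose instead that $w=0$. Then $-c_0\in\Cbar$ by (FS), so $|\cX|\le D$ and $\cC=\Cbar$. By (FS) again, $\cC=-\cC$. Applying \eqref{eq:source} to $\cC|_S$ gives $\LR(\cC)\ge d$.
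\end{proof}

\subsection{Upper bound on the list size and the sample size}

Let $N$ be the least power of two greater than $D+(D+1)^{2d+2}$, and let $K=2\Lambda^{\log N}$. Then
\begin{equation}\label{eq:K}
\log(KN)=O\big(d^4\log^2(2d)\log^2(2D)\big).
\end{equation}
Write $\mu_x$ for the probability of the point $x$ under $\mu$. For $\theta>0$, let $[s]_\theta$ be the point of $[\theta,2\theta]$ nearest to $s$.

\begin{theorem}\label{thm:map}
For every $\theta>0$, there is a map $\Phi$ from realizable distributions to probability vectors on $\cL$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] The support of $\Phi(\mu)$ is a chain.
\item[\textup{(ii)}] If $c\in\cC$ realizes $\mu$ and $\mu_x>2\theta$, then $u(x)=c(x)$ for all $u\in\supp\Phi(\mu)$.
\item[\textup{(iii)}] Each $c\in\cC$ has a set $W_c$ of fewer than $N$ points such that, whenever $c$ realizes $\mu$ and $\nu$,
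\[
\norm{\Phi(\mu)-\Phi(\nu)}\le\frac K\theta\sum_{x\in W_c}\big|[\mu_x]_\theta-[\nu_x]_\theta\big|.
\]
\end{enumerate}
\end{theorem}

We first deduce the main theorem and then construct $\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:diam} and Lemma~\ref{lem:listlower}, it remains to give the learner. Set
\[
\theta=\frac{\epsilon}{2D},\qquad\eta=\frac1{2KN(d+1)},\qquad m=\left\lceil\frac{9\ln(2N/\delta)}{\eta^2\theta}\right\rceil.
\]
By \eqref{eq:K}, this $m$ satisfies \eqref{eq:samples}. The learner forms the empirical distribution $\hat\mu$, selects a covector $u$ of largest weight in $\Phi(\hat\mu)$ with a fixed tie-breaking order, and returns $u\circ c_0\in\Cbar$. On samples that are not realizable it returns $c_0$.\footnote{There is no measurability issue. On samples consistent with $c$, the output depends only on how often each point of $W_c$ occurs. The sets $W_c$ constructed below consist of points that are positive in some concept. The twin class of such a point is a finite Boolean combination of concepts, because that concept is positive on finitely many twin classes and any two of them are separated by a concept. Each output differs from $c_0$ on finitely many such classes.}

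Let $c$ realize $\mu$, and take the list $\{u\circ c_0:u\in\supp\Phi(\mu)\}$.

\emph{Accuracy.} Each hypothesis in the list differs from $c$ at no more than $D$ points. By (ii), each of these points has mass at most $2\theta$. The loss is at most $2D\theta=\epsilon$.

\emph{List size.} By (i) and Lemma~\ref{lem:stair}, the list has at most $d+1$ members. If $\cC=-\cC$, then $|\cX|\le D$, so some point has mass at least $1/D>2\theta$. By (ii), the zero vector is not in $\supp\Phi(\mu)$. It is a covector by Lemma~\ref{lem:listlower}, so it can be added to the chain. The list then has at most $d$ members.

\emph{Confidence.} Fix $x\in W_c$. If $\mu_x\le4\theta$, Bernstein's inequality gives
\[
\Pr\big[|\hat\mu_x-\mu_x|>\eta\theta\big]\le2e^{-m\eta^2\theta/9}\le\delta/N.
\]
If $\mu_x>4\theta$, the Chernoff bound gives $\Pr[\hat\mu_x<2\theta]\le e^{-m\theta/2}\le\delta/N$. So with probability at least $1-\delta$, we have $|[\hat\mu_x]_\theta-[\mu_x]_\theta|\le\eta\theta$ for all $x\in W_c$. Since $c$ almost surely realizes $\hat\mu$, property (iii) then gives
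\[
\norm{\Phi(\hat\mu)-\Phi(\mu)}\le KN\eta<\frac1{d+1}.
\]
The selected covector has weight at least $1/(d+1)$ in $\Phi(\hat\mu)$, and therefore lies in $\supp\Phi(\mu)$.
\end{proof}

\subsubsection{Relevant points}

Describe a labeling of a finite set by the pair $(P,Q)$ of its positive and negative points. For a set $P$ of at most $D$ points, define
\[
Y(P)=\bigcup\{Q':(P',Q')\text{ is a circuit and }P'\subseteq P\}.
\]
This set increases with $P$.

\begin{lemma}\label{lem:relevant}
We have $|Y(P)|\le(D+1)^{2d+2}$. Moreover, if $Q\subseteq Y(P)$ and some concept extends $(P,Q)$, then some $c_{P,Q}\in\Cbar$ extends $(P,Q)$ and is negative outside $P\cup Y(P)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:circuit}, there are at most $(D+1)^{d+1}$ choices of $P'$. Fix one, and grow a tree of sets from the root $\emptyset$ to depth $d+1$ as follows. At a node $Q''$ such that $(P',Q'')$ extends to a concept, choose one such concept. Give the node a child $Q''\cup\{x\}$ for each of the at most $D$ positive points $x$ of that concept.

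If $(P',Q')$ is a circuit and $Q''\subsetneq Q'$ is a node, the chosen concept exists and is positive somewhere on $Q'\setminus Q''$. Hence $Q'$ itself is a node. Each edge introduces one point, and there are at most $D+\dots+D^{d+1}\le(D+1)^{d+1}$ edges. This proves the bound.

For the second statement, extend $(P,Q)$ by labeling all points outside $P\cup Y(P)$ negatively. A circuit $(P',Q')$ inside this labeling would have $P'\subseteq P$, hence $Q'\subseteq Y(P)$, and hence $Q'\subseteq Q$. This is impossible, because a concept extends $(P,Q)$. So every finite part of the labeling extends to a concept. By compactness, the whole labeling extends to a member of $\Cbar$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:map}}

Fix one choice of $c_{P,Q}$ for each pair in Lemma~\ref{lem:relevant}. For a realizable $\mu$ and $t\in[\theta,2\theta]$, let
\[
P_t=\{x:\mu(x,+1)>t\},\qquad Q_t=\{x\in Y(P_t):\mu(x,-1)>t\},\qquad h_t=c_{P_t,Q_t}.
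\]
The tope $h_t$ agrees with every example of mass greater than $t$. For negative examples outside $Y(P_t)$, this is the last assertion of Lemma~\ref{lem:relevant}.

If $c$ realizes $\mu$ and has positive set $c^+$, put $W_c=c^+\cup Y(c^+)$. Then $|W_c|<N$, and $P_t,Q_t$ are disjoint subsets of $W_c$. For $0\le i<N$, define
\[
p_i(\mu)=\frac1\theta\int_\theta^{2\theta}\mathbf 1\big[|P_t|+|Q_t|=i\big]\,e_{h_t}\,dt.
\]
These vectors have total mass $1$. Both $P_t$ and $Q_t$ shrink as $t$ grows, so for fixed $\mu$ the number $|P_t|+|Q_t|$ determines the pair. Hence $p_i(\mu)\in M_1(\cL)$.

If $c$ also realizes $\nu$, then $\mu$ and $\nu$ give the same pair at $t$ unless $t$ lies between $\mu_x$ and $\nu_x$ for some $x\in W_c$. Therefore
\begin{equation}\label{eq:leaves}
\sum_{i=0}^{N-1}\norm{p_i(\mu)-p_i(\nu)}\le\frac2\theta\sum_{x\in W_c}\big|[\mu_x]_\theta-[\nu_x]_\theta\big|.
\end{equation}

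We combine these vectors along a binary tree, a device also used for approximate agreement in~\cite{ALS94}. Place $p_0(\mu),\dots,p_{N-1}(\mu)$ at the leaves of a complete binary tree. If the children of a node carry $p$ and $q$, let the node carry $F(p+q)$, with $F$ from Proposition~\ref{prop:merge}. By induction every node carries a vector in $M_{d+1}(\cL)$, so this is well defined. Let $\Phi(\mu)$ be the vector at the root.

This vector has mass $1$, and its support is a chain in the hull of the topes $h_t$. That gives (i) and (ii). The sum of the distances between the vectors for $\mu$ and for $\nu$ on one level of the tree is at most $\Lambda$ times the sum on the level below. Together with \eqref{eq:leaves}, this gives (iii). \qed

\section{Theorem~\ref{thm:lower}: The sample cost of optimal lists}\label{sec:lower}

A learner with list size $d+1$ gives a continuous map into a $d$-dimensional simplicial complex; this is a form of the passage from learners to covers in~\cite{CMY23,BHH25b}. In such a complex, a $d$-cycle cannot be deformed off any simplex that it uses. We use this to find about $(n/2)^d$ disjoint lists within one small family of distributions. Two of these distributions must be statistically close. For sample lower bounds of a different kind, on list replicable estimation of coin biases, see~\cite{CBPV26}.

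\subsection{The map induced by a learner}

Fix a learner as in Theorem~\ref{thm:lower}. Let $Z$ be the set of $w\in[-1,1]^{[d]\times[n]}$ with at most $3d$ nonzero entries, whose nonzero signs agree with some concept of $\cG_{d,n}$. The realizable distribution $\mu_w$ gives mass $2\epsilon w_x^2$ to $(x,\sign w_x)$ for each $x$ with $w_x\ne0$. The remaining mass, which is at least $1/2$, goes to $(o,+1)$.

Let $q_h(w)$ be the probability that the learner outputs $h$ under $\mu_w$. It is continuous in $w$. Every $h$ with $q_h(w)>\delta$ belongs to the list for $\mu_w$, and at least one such $h$ exists because $(1-\delta)/(d+1)>\delta$. Normalizing the weights $\max\{q_h(w)-\delta,0\}$ therefore gives a continuous map
\[
\varphi\colon Z\to\Sigma,
\]
where $\Sigma$ is the $d$-skeleton of the simplex on all hypotheses. An example of mass $2\epsilon$ cannot be mislabeled by a member of the list, so
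\begin{equation}\label{eq:forced}
w_x=\pm1\quad\Longrightarrow\quad h(x)=w_x\text{ for all }h\in\supp\varphi(w).
\end{equation}

Let $I=[-1,1]^d$, and define $\psi\colon I\to Z$ by
\[
\psi(y)=\sum_{j=1}^d\big(\min\{y_j,0\}\,e_{(j,1)}+\max\{y_j,0\}\,e_{(j,n)}\big).
\]

\begin{lemma}\label{lem:rigid}
For every $a\in\{2,\dots,n-1\}^d$, there is $y^a\in I$ such that $s_a=\supp\varphi(\psi(y^a))$ has exactly $d+1$ elements, and every $h\in s_a$ satisfies
\begin{equation}\label{eq:cube}
h(j,i)=+1\ \text{ for }i<a_j,\qquad h(j,i)=-1\ \text{ for }i>a_j.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma_a$ be the subcomplex of simplices whose vertices all agree at $(j,a_j)$ for some $j$. Put $g(t)=\sum_jt_je_{(j,a_j)}$. By \eqref{eq:forced}, the composite $\varphi g$ is a map of pairs $(I,\partial I)\to(\Sigma,\Sigma_a)$.

Extend $h\mapsto(h(j,a_j))_{j\in[d]}$ linearly to a map $\pi\colon(\Sigma,\Sigma_a)\to(I,\partial I)$. The map $\pi\varphi g$ sends each facet of $I$ into itself, so the straight-line homotopy joins it to the identity through maps of pairs. Hence $\varphi g$ sends the fundamental class of $(I,\partial I)$ to a nonzero class $z\in H_d(\Sigma,\Sigma_a;\mathbb Z)$.

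As $\Sigma$ has no $(d+1)$-simplices, $z$ is represented by a unique relative simplicial cycle. Choose a $d$-simplex $s\notin\Sigma_a$ with nonzero coefficient in it. Every map of pairs homotopic to $\varphi g$ meets the interior of $s$. Otherwise $z$ would be represented by a cycle in the subcomplex obtained by deleting $s$. We apply this observation twice.

First, fix $(j,i)$ with $i\ne a_j$, and let $b$ be the sign that \eqref{eq:cube} prescribes there. The maps $t\mapsto\varphi(g(t)+\lambda be_{(j,i)})$ for $\lambda\in[0,1]$ form a homotopy of pairs. The map at $\lambda=1$ meets the interior of $s$, so \eqref{eq:forced} gives $h(j,i)=b$ for every vertex $h$ of $s$. Thus the vertices of $s$ satisfy \eqref{eq:cube}.

Second, fix $j$ and abbreviate $e_{(j,i)}$ to $e_i$. Let $\gamma_j$, parametrized by $[-1,1]$, be the polygonal path through
\[
-e_{a_j},\quad -e_{a_j}-e_1,\quad -e_1,\quad 0,\quad e_n,\quad e_n+e_{a_j},\quad e_{a_j}.
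\]
The vectors of $Z$ supported on these three coordinates form a star-shaped set. Within it, $\gamma_j$ is homotopic to $t_j\mapsto t_je_{a_j}$ with its endpoints fixed. Summing these homotopies over $j$ shows that $t\mapsto\varphi(\sum_j\gamma_j(t_j))$ is homotopic to $\varphi g$ as a map of pairs. So it sends some $t$ to the interior of $s$.

On each of the first two and last two segments of $\gamma_j$, one of
\[
w_{(j,a_j)}=-1,\qquad w_{(j,1)}=-1,\qquad w_{(j,n)}=+1,\qquad w_{(j,a_j)}=+1
\]
holds. By \eqref{eq:forced}, the first and last contradict $s\notin\Sigma_a$, and the other two contradict \eqref{eq:cube}. Hence every $\gamma_j(t_j)$ lies on one of the two middle segments. This means that $\sum_j\gamma_j(t_j)=\psi(y^a)$ for some $y^a\in I$, and $s_a$ is the vertex set of $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider only those $a$ whose coordinates are all even. There are $B^d$ of them, where $B=\lfloor(n-1)/2\rfloor$. Their sets $s_a$ are pairwise disjoint: if $a_j<a'_j$, then by \eqref{eq:cube} the members of $s_a$ and $s_{a'}$ disagree at $(j,a_j+1)$.

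Cut $I$ into $(B-1)^d$ equal cubes. Since $B-1\ge n/4$, there are $a\ne a'$ whose points $y=y^a$ and $y'=y^{a'}$ satisfy $\norm{y-y'}_2^2\le64d/n^2$. Put $\mu=\mu_{\psi(y)}$ and $\nu=\mu_{\psi(y')}$, and let
\[
\beta=\sum_\xi\sqrt{\mu(\xi)\nu(\xi)}=1-\tfrac12\norm{\sqrt\mu-\sqrt\nu}_2^2
\]
be their Hellinger affinity. The examples other than $(o,+1)$ contribute at most $2\epsilon\norm{y-y'}_2^2$ to the squared norm. So does $(o,+1)$, because $r\mapsto\sqrt{1-r^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$. Therefore
\[
1-\beta\le\frac{128\,\epsilon d}{n^2}\le\frac16,\qquad\text{and so}\qquad\beta\ge e^{-256\,\epsilon d/n^2}.
\]

Since $s_a$ and $s_{a'}$ have $d+1$ elements each, they are the entire lists for $\mu$ and $\nu$. The output thus lies in $s_a$ with probability at least $1-\delta$ under $\mu$, and at most $\delta$ under $\nu$. The two laws of the indicator of this event have affinity at most $2\sqrt\delta$. Affinity is multiplicative over independent examples and does not decrease under randomized processing, so $\beta^m\le2\sqrt\delta$. Taking logarithms gives
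\[
m\ge\frac{n^2}{512\,d\,\epsilon}\ln\frac1{4\delta},
\]
as required. \qed

\end{document}
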